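\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theomain}{Theorem}
\renewcommand{\thetheomain}{\Alph{theomain}}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{prop}[lemm]{Proposition}
\newtheorem{coro}[lemm]{Corollary}

\newcommand{\Lz}{\mathrm{L}_0}
\newcommand{\Po}{\mathrm{P}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\BV}{BV}
\DeclareMathOperator{\var}{var}

\title{Optimal gaps and concentration for Bernoulli convolutions and the hypercube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kloeckner gave explicit spectral gaps for the lazy walk on the hypercube and for the Markov chain that samples a Bernoulli convolution of parameter $\lambda$. For the second chain, his gap and his concentration rate are exponentially small in $1/(1-\lambda)$. We replace the gap by the optimal value $1/2$, with a prefactor of optimal order. We then show that observables of bounded variation concentrate at a rate independent of $\lambda$, even when all of them are considered at once.

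On the hypercube we find the exact gaps in the two Lipschitz norms and, in odd dimension, in the local variation norm.
\end{abstract}

This note sharpens the two theorems proved in \cite{K2} (Theorems 3.2 and 4.2 there), and the concentration bounds deduced from them by means of \cite{K1}.

Let $\Po$ be the averaging operator of a Markov chain with stationary measure $\mu_0$, acting on a normed space of functions. It has a \emph{spectral gap of size $\delta$ with constant $C$} when $\|\Po^mf\|\le C(1-\delta)^m\|f\|$ for all $m\ge0$ and $f\in\ker\mu_0$. The largest size allowed with $C=1$ is its \emph{contraction gap}.

Our main example is the chain $X_{k+1}=\lambda(X_k+\epsilon_{k+1})$, where $\lambda\in(0,1)$ and the $\epsilon_k$ are independent fair signs. It lives on $I=[-R,R]$ with $R=\lambda/(1-\lambda)$, and its stationary measure is the Bernoulli convolution $\beta_\lambda$, the law of $\sum_{j\ge1}\epsilon_j\lambda^j$. Its operator $\Lz$ acts on $\BV(I)$, normed by $\|f\|_{\BV}=\|f\|_\infty+\var(f)$, where $\var$ is the total variation on $I$. Following \cite{K2}, we observe the chain every $\ell$ steps, where $\ell$ is any integer with $\lambda^\ell\le\frac12$:
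\[Y_k=X_{k\ell},\qquad \Po=\Lz^\ell,\qquad \hat\mu_n(\varphi)=\frac1n\sum_{k=1}^n\varphi(Y_k).\]
The law $\mu$ of $Y_0$ is arbitrary. With $\bar\varphi=\varphi-\beta_\lambda(\varphi)$, the variance in the CLT is
$\sigma^2(\varphi)=\beta_\lambda(\bar\varphi^2)+2\sum_{m\ge1}\beta_\lambda(\bar\varphi\,\Po^m\bar\varphi)$.

For $\lambda^\ell<\frac12$, Theorem 4.2 of \cite{K2} gives $\Po$ a gap of size $1/(2^{\ell+1}-1)$ with constant $1$. Corollary 4.3 there reads
\begin{equation}\label{eq:old}
\pr_\mu\big[|\hat\mu_n(\varphi)-\beta_\lambda(\varphi)|\ge a\big]\le2.488\exp\Big(-\frac{na^2}{\|\varphi\|_{\BV}^2(16.65\cdot2^\ell+5.12)}\Big)
\end{equation}
for $n\ge120\cdot2^\ell$ and $a<\|\varphi\|_{\BV}/(3(2^{\ell+1}-1))$. All these powers $2^\ell$ can be removed.

\begin{theomain}\label{th:gap}
On $\BV(I)$, the operator $\Po$ has a spectral gap of size $\frac12$ with constant $6.4\sqrt\ell$. When $\lambda^\ell=\frac12$, no larger size is possible, and size $\frac12$ requires a constant at least $\sqrt\ell/6$.
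\end{theomain}

\begin{theomain}\label{th:conc}
Set $b=3+\log_4\ell$. The following hold for all $\mu$, all $n\ge1$ and all $a>0$.
\begin{enumerate}
\item[(i)] If $\var(\varphi)\le1$, then
\[\pr_\mu\Big[|\hat\mu_n(\varphi)-\beta_\lambda(\varphi)|\ge a+\frac bn\Big]\le2\exp\Big(-\frac{na^2}{3.14}\Big).\]
\item[(ii)] If $\var(\varphi)\le1$, then for every positive $U\ge\sigma^2(\varphi)$,
\[\pr_\mu\Big[|\hat\mu_n(\varphi)-\beta_\lambda(\varphi)|\ge a+\frac{2b}n\Big]\le3\exp\Big(-n\Big(\frac{a^2}{2U}-16\frac{a^3}{U^3}\Big)\Big).\]
\item[(iii)] For an absolute constant $C$,
\[\pr_\mu\Big[\sup_{\var(\varphi)\le1}|\hat\mu_n(\varphi)-\beta_\lambda(\varphi)|\ge a+\frac bn\Big]\le C\exp\Big(-\frac{na^2}{3.14}\Big).\]
\end{enumerate}
\end{theomain}

Part (iii) is an inequality of Dvoretzky--Kiefer--Wolfowitz type; we do not compute its constant $C$. Section \ref{sec:opt} shows that $3.14$ cannot be lowered to $1.13$, and that $b$ must grow like $\log\ell$. The rates in Theorem \ref{th:conc} do not follow from feeding Theorem \ref{th:gap} into the usual inequalities, which would lose a factor $\log\ell$. They rest on a Littlewood--Offord bound for the influence of a single sign.

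The second example is the lazy random walk on $\{0,1\}^N$, with the three norms of \cite{K2}, recalled in Section \ref{sec:cube}. Theorem 3.2 of \cite{K2} bounds its contraction gaps $\delta_L,\delta_{dL},\delta_W$ from below by $1/N^2$, $1/(2N-1)$ and $1/(4N-1)$.

\begin{theomain}\label{th:cube}
For $N\ge5$,
\[\delta_L=\frac2{N^2},\qquad\delta_{dL}=\frac2{3N-2},\qquad\frac{2(N+1)}{N(3N+1)}\le\delta_W\le\frac2{3N-2}.\]
The two bounds on $\delta_W$ differ by $O(N^{-3})$, and the lower one is an equality when $N$ is odd.
\end{theomain}

\section{Two preliminary lemmas}

The first lemma is a variant of \cite[Lemma 1.1]{K2} which loses nothing on the hypercube.

\begin{lemm}\label{le:gap}
Let $\Po$ be an averaging operator and $\|\cdot\|=\|\cdot\|_\infty+V(\cdot)$, with $V$ a semi-norm. Let $\theta\in[\frac12,1)$ and $c\ge0$. If every $f\in\ker\mu_0$ satisfies
\[V(\Po f)\le\theta V(f)\quad\text{and}\quad\|f\|_\infty\le cV(f)+2\big(\|f\|_\infty-\|\Po f\|_\infty\big),\]
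then the contraction gap is at least $(1-\theta)/(1+c)$. If some $f\in\ker\mu_0$ satisfies $V(\Po f)=\theta V(f)>0$ and $\|\Po f\|_\infty=\|f\|_\infty=cV(f)$, then it is at most $(1-\theta)/(1+c)$.
\end{lemm}

\begin{proof}
Put $s=\|f\|_\infty-\|\Po f\|_\infty\ge0$. Then $\|f\|-\|\Po f\|\ge(1-\theta)V(f)+s$ and $\|f\|\le(1+c)V(f)+2s$. Since $(1-\theta)/(1+c)\le\frac12$, the first claim follows. For the function in the second claim, $s=0$ and both inequalities are equalities.
\end{proof}

Call a random variable $Z$ \emph{$c$-subgaussian} if $\E e^{tZ}\le e^{c^2t^2/8}$ for all real $t$. Then $\pr[\pm Z\ge u]\le e^{-2u^2/c^2}$ for $u>0$, and $\|Z\|_{L^r}\lesssim c\sqrt r$ for $r\ge1$. Throughout, $\lesssim$ hides an absolute constant. We use three standard facts; see \cite{McD} for the first two.
\begin{itemize}
\item A centered variable with values in an interval of length $c$ is $c$-subgaussian (Hoeffding).
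\item A centered function of independent variables, which moves by at most $c_j$ when the $j$-th variable is changed, is $(\sum c_j^2)^{1/2}$-subgaussian (McDiarmid).
\item A sum of $c_j$-subgaussian variables, however dependent, is $(\sum c_j)$-subgaussian (H\"older).
\end{itemize}
The second lemma is the classical decomposition into martingales indexed by the lag, as used for instance in \cite{Wu}.

\begin{lemm}\label{le:lag}
Let $(Y_k)$ be a Markov chain with operator $\Po$, let $f$ be bounded and measurable, and set
\[\Delta_{k,m}=\Po^mf(Y_k)-\Po^{m+1}f(Y_{k-1}),\qquad M_m=\sum_{k=1}^{n-m}\Delta_{k,m}.\]
Suppose that $\Delta_{1,m}$ is $c_m$-subgaussian for every starting point and every $m\ge0$. Then, given $Y_0=x$, each $M_m$ is $c_m\sqrt n$-subgaussian, and
\[\sum_{k=1}^n\big(f(Y_k)-\Po^kf(x)\big)=\sum_{m=0}^{n-1}M_m\]
is $(\sum_mc_m)\sqrt n$-subgaussian.
\end{lemm}

\begin{proof}
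By the Markov property, $\Delta_{k,m}$ is $c_m$-subgaussian given $Y_0,\dots,Y_{k-1}$. Successive conditioning gives the claim on $M_m$. The identity comes from the telescoping sums $f(Y_k)-\Po^kf(x)=\sum_{m<k}\Delta_{k-m,m}$, and the third fact above concludes.
\end{proof}

\section{Lazy walk on the hypercube}\label{sec:cube}

In this section only, $(X_k)$ is the chain on $\{0,1\}^N$ with operator
\[\Lz f(x)=\frac12f(x)+\frac1{2N}\sum_{j=1}^Nf(x+e_j),\]
where addition is modulo $2$. Its stationary measure $\mu_0$ is uniform. Let $D_if(x)$ be the value of $f$ at $x$ with $x_i$ set to $1$, minus its value with $x_i$ set to $0$. Put $\Lip(f)=\max_{x,i}|D_if(x)|$ and $W(f)=\max_x\sum_i|D_if(x)|$. The norms $\|f\|_L$, $\|f\|_{dL}$ and $\|f\|_W$ are obtained by adding respectively $\Lip(f)$, $N\Lip(f)$ and $W(f)$ to $\|f\|_\infty$. The \emph{level} of a vertex is its number of ones.

\subsection{Exact gaps}

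\begin{lemm}\label{le:cube}
For $N\ge2$, the operator $\Lz$ multiplies $\Lip$ and $W$ by at most $1-\frac1N$. Moreover $\|f-\mu_0(f)\|_\infty\le\frac12W(f)$.
\end{lemm}

The claim on $\Lip$ is well known \cite{JO}. For $W$, the constants used in \cite{K2} are $1-\frac1{2N}$ and $1$, the latter coming from a lemma of F.~Petrov.

\begin{proof}
Translating $f$ by $e_i$ changes the sign of $D_if$, whereas $D_if$ itself is invariant under this translation. The other translations commute with $D_i$. Hence
\begin{equation}\label{eq:comm}
D_i\Lz=\big(\Lz-\tfrac1N\mathrm{Id}\big)D_i.
\end{equation}
The operator in brackets is positive and maps $\one$ to $(1-\frac1N)\one$, which gives both contractions.

Let $\E_p$ be the expectation under which the coordinates are independent Bernoulli variables of parameter $p$. Differentiating one coordinate at a time gives the Margulis--Russo formula
\begin{equation}\label{eq:russo}
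\frac{\mathrm d}{\mathrm dp}\E_pf=\E_p\sum_iD_if.
\end{equation}
Integrating over $[0,\frac12]$ yields $|f(0)-\mu_0(f)|\le\frac12W(f)$, and all vertices play the same role.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cube}]
We use Lemma \ref{le:gap} with $\theta=1-\frac1N$. Let $f\in\ker\mu_0$, and write $\|f\|_\infty=M$ and $\|\Lz f\|_\infty=M-s$. After a translation and a change of sign, $\Lz f(0)=M-s$. Let $\alpha_i$ be the average of $f$ on level $i$. Then
\[\alpha_0=M-s_0,\qquad\alpha_1=M-s_1,\qquad\alpha_N\ge-M,\]
with $s_0,s_1\ge0$ and $s_0+s_1=2s$.

\emph{Lower bounds for the Lipschitz norms.} Consecutive $\alpha_i$ differ by at most $\Lip(f)$, so $\alpha_i+\alpha_{N-i}\ge2\alpha_1-(N-2)\Lip(f)$ for $0<i<N$. Also $\alpha_0+\alpha_N\ge-s_0$. Therefore
\[0=\sum_{i=0}^N\binom Ni(\alpha_i+\alpha_{N-i})\ge(2^N-2)\big(2M-2s_1-(N-2)\Lip(f)\big)-2s_0,\]
and $M\le(\frac N2-1)\Lip(f)+2s$. We can thus take $c=\frac N2-1$ for $\|\cdot\|_L$ and $c=\frac12-\frac1N$ for $\|\cdot\|_{dL}$.

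\emph{Lower bound for $\|\cdot\|_W$.} Let $w=W(f)$, and let $u_i\ge0$ be the average of $w+\sum_jD_jf$ on level $i$. In particular $u_0=w-N(s_1-s_0)$. Set
\[y_i=\binom Ni\int_0^{1/2}p^i(1-p)^{N-i}\dd p=\frac{\pr[\mathrm{Bin}(N+1,\frac12)>i]}{N+1}.\]
Integrating \eqref{eq:russo} over each half of $[0,1]$ gives
\begin{equation}\label{eq:halves}
\frac w2-\alpha_0=\sum_iy_iu_i,\qquad\frac w2+\alpha_N=\sum_iy_{N-i}u_i.
\end{equation}
Let $r=y_N/y_0=1/(2^{N+1}-1)$. The $y_i$ decrease, so $y_i\ge ry_{N-i}$ for all $i$. Since $y_0+y_N=\frac1{N+1}$, we have $y_0-ry_N=\frac{1-r}{N+1}$. Subtracting $r$ times the second identity from the first, we get
\[(1-r)\Big(\frac w2-M\Big)+s_0\ge\frac{1-r}{N+1}\big(w-N(s_1-s_0)\big).\]
As $\frac1{1-r}-\frac N{N+1}\le1$, it follows that $M\le(\frac12-\frac1{N+1})w+2s$. We can take $c=\frac12-\frac1{N+1}$. These three values of $c$ give the stated lower bounds.

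\emph{Upper bounds.} Consider $f\in\ker\mu_0$ depending only on the level, whose drops $d_i=\alpha_i-\alpha_{i+1}$ satisfy $d_i=d_{N-1-i}\ge0$ and $d_0=0$. Then $\|f\|_\infty=\|\Lz f\|_\infty=\alpha_0=\frac12\sum d_i$. On level $i$ we have $\sum_j|D_jf|=id_{i-1}+(N-i)d_i$. All the $D_jf$ are non-positive, so by \eqref{eq:comm} we have $W(\Lz f)=\theta W(f)$ whenever this sum is maximal on three consecutive levels.

First take $d_1=\dots=d_{N-2}=1$. Then $\alpha_0=\frac N2-1$, $\Lip(f)=1$ and $W(f)=N$. Applying \eqref{eq:comm} on an edge between levels $2$ and $3$ gives $\Lip(\Lz f)=\theta$, which settles $\delta_L$ and $\delta_{dL}$. For $N\ge6$, the sum $\sum_j|D_jf|$ equals $N$ on levels $2,3,4$, so $\delta_W\le2/(3N-2)$.

For odd $N\ge5$, take $d_i=\frac1N\big(1-(-1)^i/\binom{N-1}i\big)$. Since $i\binom{N-1}i=(N-i)\binom{N-1}{i-1}$, the sum $\sum_j|D_jf|$ equals $1$ on levels $1,\dots,N-1$; it vanishes on levels $0$ and $N$. By \eqref{eq:halves}, $\alpha_0=\frac12-\frac1{N+1}$, so the lower bound on $\delta_W$ is attained.
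\end{proof}

\subsection{Concentration}

Lemma \ref{le:cube} can be combined with Rio's moment method \cite[Chapter 2]{Rio}. We reproduce his argument because our variables are not centered.

\begin{coro}
If $N\ge2$ and $W(\varphi)\le1$, then for every initial law, every $n\ge1$ and every $a>0$,
\[\pr\Big[\Big|\frac1n\sum_{k=1}^n\varphi(X_k)-\mu_0(\varphi)\Big|\ge a\Big]\le2\exp\Big(-\frac{2na^2}{2N-1}\Big).\]
\end{coro}

\begin{proof}
Put $\xi_k=\varphi(X_k)-\mu_0(\varphi)$, $\Sigma_k=\xi_1+\dots+\xi_k$ and $v=(2N-1)/4$. We show by induction on $p$ that $\E\Sigma_n^{2p}\le(2p-1)!!\,(vn)^p$ for all $n$. For $\psi(z)=z^{2p}$, Taylor's formula gives
\[\psi(\Sigma_n)=\sum_{k=1}^n\int_0^1\psi''(\Sigma_{k-1}+s\xi_k)\,\xi_k\big((1-s)\xi_k+\Sigma_n-\Sigma_k\big)\dd s.\]
By Lemma \ref{le:cube}, $|\xi_k|\le\frac12$ and $|\E[\Sigma_n-\Sigma_k\mid X_0,\dots,X_k]|\le\frac{N-1}2$. We also have
\[\E\psi''(\Sigma_{k-1}+s\xi_k)\le2p\,(2p-1)!!\,\big(v(k-1+s)\big)^{p-1}.\]
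This is trivial for $p=1$. For $p\ge2$ it follows from the induction hypothesis, Minkowski's inequality and the concavity of the square root. Hence
\[\E\Sigma_n^{2p}\le2p\,(2p-1)!!\,v^{p-1}\sum_{k=1}^n\int_0^1\frac{N-s}4(k-1+s)^{p-1}\dd s.\]
Chebyshev's integral inequality lets us replace the decreasing factor $(N-s)/4$ by its mean $v/2$, which completes the induction. Thus $\E\cosh(t\Sigma_n)\le e^{vnt^2/2}$, and we apply Markov's inequality with $t=a/v$.
\end{proof}

The exponent is optimal, since $\varphi(x)=x_1$ has $W(\varphi)=1$ and CLT variance $(2N-1)/4$. In \cite{K2} a rate of this order is obtained only for $a\lesssim1/N$.

\section{Bernoulli convolutions}

We return to the setting of Theorems \ref{th:gap} and \ref{th:conc}. With $S_k=\sum_{j=1}^k\epsilon_j\lambda^j$, we have
\[\Lz^kf(x)=\E f(\lambda^kx+S_k).\]
By \emph{half-line} we mean a set $(y,\infty)$ or $[y,\infty)$. The Jordan decomposition and the layer-cake formula write every $f\in\BV(I)$, pointwise on $I$, as
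\begin{equation}\label{eq:layer}
f=\text{constant}+\int\one_H\dd\pi(H),
\end{equation}
where $\pi$ is a signed measure on half-lines, of total variation at most $\var(f)$.

\subsection{The influence of one sign}

Let $c(q,\ell)$ be the largest atom of a sum of $\ell$ independent uniform variables on $\{0,\dots,q-1\}$. We use two known results.
\begin{itemize}
\item An antichain of $\{0,\dots,q-1\}^\ell$, for the product order, has at most $q^\ell c(q,\ell)$ elements (de Bruijn, Tengbergen and Kruyswijk \cite{BTK}).
\item For $q\ge2$ and $\ell\ne2$, one has $c(q,\ell)<\sqrt{6/(\pi(q^2-1)\ell)}$ (Mattner and Roos \cite{MR}). In the remaining case, $c(q,2)=1/q$.
\end{itemize}
Define $\kappa_0=1$ and $\kappa_m=\sqrt\ell\,c(2^m,\ell)$ for $m\ge1$. Then
\begin{equation}\label{eq:kappa}
\kappa_m\le1.6\cdot2^{-m},\qquad K:=\sum_{m\ge0}\kappa_m\le1+\sqrt{\frac6\pi}\Big(\frac1{\sqrt3}+\frac1{\sqrt{15}}+\frac2{\sqrt{63}}\Big)\le2.503.
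\end{equation}
This includes $\ell=2$, where $K=1+\sqrt2$. In particular $K^2/2\le3.133$.

\begin{lemm}\label{le:LO}
Let $m\ge1$. For every half-open interval $J$ of length $2$,
\[\pr\big[\lambda^{-m\ell}S_{m\ell}\in J\big]\le\kappa_m/\sqrt\ell.\]
Consequently, for $f\in\BV(I)$ and $x,x'\in I$ with $|x-x'|\le2$,
\[|\Po^mf(x)-\Po^mf(x')|\le\kappa_m\var(f)/\sqrt\ell.\]
\end{lemm}

Splitting the series along residue classes, as we do below, is an old device for Bernoulli convolutions \cite{PSS}. The antichain argument is that of Erd\H os \cite{Erd}; see \cite{LR} for general comparisons with discrete uniform laws.

\begin{proof}
Write $S_{m\ell}=Z_1+\dots+Z_\ell$, where $Z_j=\lambda^j\sum_{i=0}^{m-1}\epsilon_{j+i\ell}\rho^i$ and $\rho=\lambda^\ell\le\frac12$. If two choices of the signs in $Z_j$ first differ at index $i$, the two values differ by at least
\[2\lambda^j(\rho^i-\rho^{i+1}-\dots-\rho^{m-1})\ge2\lambda^j\rho^{m-1}\ge2\lambda^{m\ell}.\]
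So the variables $\lambda^{-m\ell}Z_j$ are independent, and each is uniform on $2^m$ points at mutual distance at least $2$. Label these points increasingly by $0,\dots,2^m-1$. Raising a label raises the sum by at least $2$. The label vectors whose sum falls in $J$ therefore form an antichain, which proves the first claim.

By \eqref{eq:layer}, it is enough to check the second claim for $f=\one_H$, with $\var(f)$ replaced by $1$. The difference is then the probability that $\lambda^{-m\ell}S_{m\ell}$ lies in a half-open interval of length $|x-x'|$.
\end{proof}

\subsection{Spectral gap and cutoff}

Let $\theta_k$ be the least constant such that $\var(\Lz^kf)\le\theta_k\var(f)$ on $\BV(I)$. For $k\ge1$, let $\tau_k^2$ be the variance of $S_k$, and put
\[z_k=\frac{\lambda^kR}{\tau_k}=\lambda^k\sqrt{\frac{1+\lambda}{(1-\lambda)(1-\lambda^{2k})}}.\]

\begin{prop}\label{pr:theta}
We have $\theta_k=\sup_J\pr[S_k\in J]$, where $J$ runs over the half-open intervals of length $2\lambda^kR$. Moreover, with $G$ a standard Gaussian variable,
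\[\theta_{m\ell}\le3.2\sqrt\ell\,2^{-m}\qquad\text{and}\qquad\big|\theta_k-\pr[|G|\le z_k]\big|\le2/\tau_k.\]
\end{prop}

\begin{proof}
The function $\Lz^k\one_H$ is non-decreasing, so its variation is
\[\Lz^k\one_H(R)-\Lz^k\one_H(-R)=\pr\big[S_k\in(H-\lambda^kR)\setminus(H+\lambda^kR)\big].\]
Every half-open interval of length $2\lambda^kR$ arises in this way, and \eqref{eq:layer} gives the formula.

For $k=m\ell$, cover $\lambda^{-k}J$ by $\lceil R\rceil$ half-open intervals of length $2$. Since $\frac12\le1-\lambda^\ell\le\ell(1-\lambda)$, we have $\lceil R\rceil\le1/(1-\lambda)\le2\ell$. Lemma \ref{le:LO} and \eqref{eq:kappa} give the first inequality.

By the Berry--Esseen theorem, the distribution functions of $S_k/\tau_k$ and $G$ differ by at most $\tau_k^{-3}\sum_{j\le k}\lambda^{3j}\le1/\tau_k$. Among intervals of given length, the centered one has the largest Gaussian measure. This gives the second inequality.
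\end{proof}

In particular the chain has a cutoff in $\BV$. If $\lambda\to1$ and $(1-\lambda)k-\frac12\log\frac2{1-\lambda}\to t$, then $\theta_k\to\pr[|G|\le e^{-t}]$.

\begin{proof}[Proof of Theorem \ref{th:gap}]
On $\ker\beta_\lambda$ we have $\var\le\|\cdot\|_{\BV}\le2\var$, so the gap follows from Proposition \ref{pr:theta}.

Now let $\lambda^\ell=\frac12$. The function $x\mapsto x$ is centered and is an eigenfunction of $\Po$ with eigenvalue $\frac12$, so the size is optimal. As $1-\lambda\le1/\ell$, we have $z_{m\ell}^2\ge4^{-m}\ell$, and Hoeffding's inequality gives
\begin{equation}\label{eq:slow}
\pr\big[\pm S_{m\ell}\ge\lambda^{m\ell}R\big]\le\gamma_m:=\exp(-4^{-m}\ell/2).
\end{equation}
The measure $\beta_\lambda$ is symmetric, and it has no atom by Lemma \ref{le:LO}. Thus $f=\one_{(0,\infty)}-\frac12$ is centered, of norm $\frac32$. By \eqref{eq:slow}, $\Po^mf(R)\ge\frac12-\gamma_m$ and $\Po^mf(-R)\le-\frac12+\gamma_m$. Hence
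\begin{equation}\label{eq:lower}
\|\Po^mf\|_{\BV}\ge(1-2\gamma_m)\|f\|_{\BV}.
\end{equation}
For $\ell\ge16$, choose $m$ with $4^{m+1}\le\ell<4^{m+2}$. The constant is then at least $(1-2e^{-2})2^m\ge\sqrt\ell/6$. For smaller $\ell$, it is at least $1$.
\end{proof}

Taking $m=1$ in \eqref{eq:lower} shows that the contraction gap of $\Po$ is at most $2e^{-\ell/8}$ when $\lambda^\ell=\frac12$. An exponential loss, as in \cite{K2}, is therefore unavoidable if one insists on the constant $1$.

Proposition \ref{pr:theta} also identifies the exact rate for each $\lambda$. Let $Q(r)=\sup_y\beta_\lambda([y-r,y+r])$. The tail $\sum_{j>k}\epsilon_j\lambda^j$ is bounded by $\lambda^kR$, so $\theta_k\le Q(2\lambda^kR)\le4\theta_k$. The spectral radius of $\Lz$ on $\ker\beta_\lambda$ is therefore
\[\lim_k\theta_k^{1/k}=\lambda^D,\qquad\text{where }D=\lim_{r\to0}\frac{\log Q(r)}{\log r}\]
is the $L^\infty$ dimension of $\beta_\lambda$. Shmerkin \cite[Theorem 1.5]{Shm} proved that $D=1$ for all $\lambda\in(\frac12,1)$ outside a set of Hausdorff dimension zero.

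\subsection{Concentration for one observable}

By conditioning, it suffices to prove Theorem \ref{th:conc} for a fixed starting point $Y_0=x$.

\begin{proof}[Proof of Theorem \ref{th:conc} (i)]
Let $f\in\BV(I)$. The point $Y_1$ is a function of $\ell$ signs, and flipping one of them moves it by at most $2$. For $m\ge1$, Lemma \ref{le:LO} and McDiarmid's bound show that $\Delta_{1,m}$ is $\kappa_m\var(f)$-subgaussian. For $m=0$ the same holds by Hoeffding's bound. So Lemma \ref{le:lag} applies with $c_m=\kappa_m\var(f)$, and
\begin{equation}\label{eq:subg}
\sum_{k=1}^n\big(f(Y_k)-\Po^kf(x)\big)\quad\text{is $K\var(f)\sqrt n$-subgaussian.}
\end{equation}

For the bias, put $A=3.2\sqrt\ell$ and $m_0=\lfloor\log_2A\rfloor$. Using $\theta_k\le1$, and $2^u\le1+u$ on $[0,1]$, we get
\begin{equation}\label{eq:bias}
\sum_{m\ge1}\theta_{m\ell}\le m_0+A2^{-m_0}\le1+\log_2A\le b.
\end{equation}
Since $|\Po^mf(x)-\beta_\lambda(f)|\le\theta_{m\ell}\var(f)$, this gives
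\begin{equation}\label{eq:bias2}
|\E\hat\mu_n(f)-\beta_\lambda(f)|\le b\var(f)/n.
\end{equation}
Apply \eqref{eq:subg} and \eqref{eq:bias2} to $f=\varphi$, and recall that $K^2/2\le3.14$.
\end{proof}

The intermediate points of the chain need not be discarded. We have shown that, for every initial law and every $t\ge0$,
\[\E\exp\big(\pm tn\,\hat\mu_n(\bar\varphi)\big)\le\exp(tb+nK^2t^2/8).\]
The mean of $\varphi(X_j)$ over $\ell\le j<(n+1)\ell$ is an average of $\ell$ such empirical means. By convexity it satisfies (i) as well.

For part (ii), let $\var(\varphi)\le1$ and define
\[g=\sum_{m\ge0}\Po^m\bar\varphi,\qquad v=\Po(g^2)-(\Po g)^2.\]
Then $g-\Po g=\bar\varphi$, so $\beta_\lambda(v)=\beta_\lambda\big(\bar\varphi(\bar\varphi+2\Po g)\big)=\sigma^2(\varphi)$. The variation of $g$ may be of order $\log\ell$, but that of $v$ stays bounded.

\begin{lemm}\label{le:v}
We have $\var(v)\le18$.
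\end{lemm}

\begin{proof}
Let $S,S'$ be independent copies of $S_\ell$. With $z=\lambda^\ell x$, set
\[\Gamma(f,h)(x)=\tfrac12\E\big[\big(f(z+S)-f(z+S')\big)\big(h(z+S)-h(z+S')\big)\big].\]
Then $v=\Gamma(g,g)=\sum_{m,m'\ge0}\Gamma(\Po^m\varphi,\Po^{m'}\varphi)$. By \eqref{eq:layer} and bilinearity, the variation of each term is at most the supremum of $\var\Gamma(\Po^m\one_H,\Po^{m'}\one_{H'})$ over half-lines $H,H'$.

The function $\Po^m\one_H$ is the expected indicator of the random half-line $\lambda^{-m\ell}(H-S_{m\ell})$. Call its endpoint $A$, and define $A'$ likewise from $H'$ and $m'$. Take $A,A',S,S'$ independent and condition on all four. As a function of $z$, the product inside $\Gamma$ becomes the indicator of the intersection of two intervals of length $|S-S'|$, whose centers are $|A-A'|$ apart. Its variation is at most $2$, and it vanishes unless $|A-A'|\le|S-S'|$. Hence
\[\var\Gamma(\Po^m\one_H,\Po^{m'}\one_{H'})\le\pr\big[|A-A'|\le|S-S'|\big].\]

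Suppose that $j=\max(m,m')\ge1$, say $j=m$, and condition on $A',S,S'$. A closed interval of length $2|S-S'|$ is covered by at most $1+|S-S'|$ half-open intervals of length $2$. Also
\[\E|S-S'|^2=2\sum_{i=1}^\ell\lambda^{2i}\le2\ell\int_0^14^{-u}\dd u\le1.1\,\ell.\]
By Lemma \ref{le:LO}, the probability is at most $(1+\sqrt{1.1\,\ell})\kappa_j/\sqrt\ell\le2.05\,\kappa_j$. There are $2j+1$ pairs with maximum $j$, so
\[\var(v)\le1+2.05\cdot1.6\sum_{j\ge1}(2j+1)2^{-j}=17.4.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conc} (ii)]
If $U\ge1.57$, the claim follows from (i). Put $t=a/U$. If $t\ge U/32$, the claimed bound exceeds $1$. We may thus assume $U<1.57$ and $t<0.05$.

The martingale increments $\Delta_k=g(Y_k)-\Po g(Y_{k-1})=\sum_m\Delta_{k,m}$ are conditionally $K$-subgaussian, with conditional variance $v(Y_{k-1})$. By \eqref{eq:bias},
\begin{equation}\label{eq:gordin}
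\Big|\sum_{k=1}^n\bar\varphi(Y_k)-\sum_{k=1}^n\Delta_k\Big|=|\Po g(Y_0)-\Po g(Y_n)|\le b.
\end{equation}
For every real $z$ we have $e^{tz}\le1+tz+\frac12t^2z^2+t^3(e^z-1-z)$. Indeed, for $z>0$ one compares power series, and for $z\le0$ the first three terms suffice. As $e^{K^2/8}-1\le1.2$, it follows that
\begin{equation}\label{eq:super}
\E\big[e^{\pm t\Delta_k}\mid Y_0,\dots,Y_{k-1}\big]\le\exp\big(\tfrac12t^2v(Y_{k-1})+1.2\,t^3\big).
\end{equation}

Let $V=\sum_{k=0}^{n-1}v(Y_k)$. By Lemma \ref{le:v} and \eqref{eq:bias2}, $\E V\le nU+18(b+1)$. By \eqref{eq:subg}, $V-\E V$ is $18K\sqrt n$-subgaussian. Set $w=nU+18(b+1)+29nt$. Since $9K\sqrt U\le29$,
\[\pr[V>w]\le\exp(-nUt^2/2).\]
On the other hand, the supermartingales provided by \eqref{eq:super} give
\begin{align*}
\pr\Big[\pm\sum_{k=1}^n\Delta_k\ge na+b,\ V\le w\Big]&\le\exp\big(-t(na+b)+\tfrac12t^2w+1.2\,nt^3\big)\\
&\le\exp\big(-nUt^2/2+15.7\,nt^3\big),
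\end{align*}
where we used $9t(b+1)\le b$. Add the three probabilities and use \eqref{eq:gordin}.
\end{proof}

\subsection{Concentration for all observables at once}

We use dyadic chaining, together with the Rosenthal--Burkholder inequality in the following form \cite[Theorem 4.1]{Pin}. If a martingale starts from $0$ and has increments bounded by $1$, then its final value $M$ and its predictable quadratic variation $\langle M\rangle$ satisfy
\begin{equation}\label{eq:pin}
\|M\|_{L^r}\lesssim\sqrt r\,\|\langle M\rangle^{1/2}\|_{L^r}+r\qquad(r\ge2).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:conc} (iii)]
The probability measure $\nu=\E\hat\mu_n$ has finite support, which carries $\hat\mu_n$. Put $Z=\hat\mu_n-\nu$. For $u\in[0,1]$, define $f_u$ on the atoms of $\nu$, read from left to right, as follows. It equals $1$ on an initial segment, takes a value in $[0,1]$ at the next atom, vanishes afterwards, and satisfies $\nu(f_u)=u$. Extend it affinely between atoms and by constants beyond them. Then $f_u$ is monotone on $I$ and non-decreasing in $u$.

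For every half-line $H$, the function $1-\one_H$ agrees on the atoms with some $f_u$. By \eqref{eq:layer} and \eqref{eq:bias2}, it suffices to prove
\[\pr\Big[\sup_u|Z(f_u)|\ge a\Big]\lesssim\exp(-na^2/3.14).\]
We may assume $a\le1$ and $r:=na^2\ge8$, since the other cases are trivial.

\emph{Increments.} Let $f=f_{u+p}-f_u$ with $p>0$, so that $0\le f\le1$, $\var(f)\le2$ and $\nu(f)=p$. Put $q=\max(p,a)$. Lemma \ref{le:lag} writes $nZ(f)=\sum_mM_m$, and its subgaussian bound gives
\[\|M_m\|_{L^r}\lesssim2^{-m}\sqrt{nr}=2^{-m}na.\]
Since $0\le\Po^mf\le1$, the increments of $M_m$ are bounded by $1$, and
\[\langle M_m\rangle\le\sum_{k=0}^{n-m-1}\Po^{m+1}f(Y_k).\]
This sum has mean at most $np$. By \eqref{eq:subg} applied to $\Po^{m+1}f$, its $L^r$ norm is $\lesssim np+na\lesssim nq$. So \eqref{eq:pin} gives a second bound,
\[\|M_m\|_{L^r}\lesssim\sqrt{rnq}+r\lesssim na\sqrt q.\]
Taking the geometric mean of the two bounds and summing over $m$, we obtain
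\begin{equation}\label{eq:incr}
\|Z(f)\|_{L^r}\lesssim a\,q^{1/4}.
\end{equation}

\emph{Chaining.} Let $\eta=1/2000$, and let $j_1$ be the least integer with $2^{-j_1}\le\eta a$. Put $Z_j^*=\max_{0\le i\le2^j}|Z(f_{i2^{-j}})|$, which is non-decreasing in $j$. By monotonicity in $u$,
\[\sup_u|Z(f_u)|\le Z^*_{j_1}+\eta a.\]
For $1\le j\le j_1$, the difference $Z_j^*-Z_{j-1}^*$ is at most the largest of $2^j$ quantities $|Z(f)|$, each with $p=2^{-j}$ and $q\lesssim2^{-j}$. By \eqref{eq:incr},
\[\|Z_j^*-Z_{j-1}^*\|_{L^r}\lesssim2^{j/r}a2^{-j/4}\le a2^{-j/8}.\]
Hence there is an absolute integer $j_0$ such that $\|(Z_{j_1}^*-Z_{j_0}^*)_+\|_{L^r}\le\eta a/e$. By Markov's inequality, $\pr[Z_{j_1}^*-Z_{j_0}^*\ge\eta a]\le e^{-r}$. Finally we apply \eqref{eq:subg} to the functions $f_{i2^{-j_0}}$ with $0<i<2^{j_0}$, and get
\[\pr\Big[\sup_u|Z(f_u)|\ge a\Big]\le e^{-na^2}+2^{j_0+1}\exp\Big(-\frac{2(1-2\eta)^2na^2}{K^2}\Big).\]
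This is the desired bound, because $3.133/0.999^2<3.14$.
\end{proof}

\subsection{Optimality and comparison with earlier bounds}\label{sec:opt}

Let $\lambda^\ell=\frac12$ and $\varphi=\one_{(0,\infty)}$. For the stationary chain, the covariance of $\varphi(Y_0)$ and $\varphi(Y_m)$ is non-negative, because $\varphi$ and $\Po^m\varphi$ are both non-decreasing. As $\ell\to\infty$, Lindeberg's theorem shows that the normalized pair $(Y_0,Y_m)$ tends to a Gaussian pair with correlation $2^{-m}$. The covariance thus tends to $\arcsin(2^{-m})/(2\pi)$, and Fatou's lemma gives
\[\liminf_{\ell\to\infty}2\sigma^2(\varphi)\ge\frac12+\frac2\pi>1.13.\]
By the CLT, the constant $3.14$ in (i) and (iii) cannot be replaced by $1.13$. We have not determined its best value. The CLT also shows that the leading term in (ii) is optimal.

Next start from $Y_0=R$ and take $n=\lfloor\log_4\ell\rfloor-2$. By \eqref{eq:slow}, the points $Y_1,\dots,Y_n$ are all positive with probability at least $1-\sum_{j\ge2}e^{-4^j/2}>0.999$. On this event $\hat\mu_n(\varphi)-\beta_\lambda(\varphi)=\frac12$. Taking $a=\frac14$ and $\ell$ large, we see that (i) would fail with $n/4$ in place of $b$. So $b$ has the right order.

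Up to absolute constants, then, $n=a^{-2}+a^{-1}\log\ell$ samples give precision $a$ with good probability. As an example, take $\lambda=0.99$ and $\ell=69$. By (i), $120\,000$ samples estimate the measure of a half-line within $0.01$ with probability $0.95$, from any starting point. Inequality \eqref{eq:old} only applies when $n>7\cdot10^{22}$. Similarly, Theorem B of \cite{K1} combined with the gap of \cite{K2} has the form of (ii), but with $40\cdot4^\ell\|\varphi\|_{\BV}^3$ in place of $16$ and on an exponentially small range of $a$.

The closest general results we know are the Hoeffding-type inequalities of Rio \cite{Rio} and of Dedecker and Prieur \cite{DP}, which cover observables of bounded variation. Their variance proxies involve the sum over $m$ of the worst-case conditional biases of $\varphi(Y_m)$. In the example above, this sum is of order $\log\ell$ by \eqref{eq:slow} and \eqref{eq:bias}. Even with the exact mixing rate as input, their exponents thus fall short of Theorem \ref{th:conc} by an unbounded factor. The method of Joulin and Ollivier \cite{JO} needs Lipschitz observables, and so does not cover indicators of intervals.

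\end{document}
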